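# Explore First, Then Exploit: A Sharp $1+\sqrt2$ Law for Minimax Label Exponents in Active Outlier Detection with Arbitrary Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Active outlier detection (OD) spends a small labeling budget on selected samples to improve an outlier score. The recent method IMBoost pairs a generative model of the inliers with a tailored query rule, and its authors ask for optimal querying strategies. We determine how much any strategy can gain over random labeling, at the level of minimax exponents.

We assume that the inlier density lies in a known model, which may be any family of densities. The outliers are arbitrary, with a known ratio below one half. Unlabeled data and computation are unlimited. Let $\alpha$ and $\beta$ be the exponents of $1/\varepsilon$ in the numbers of actively and randomly chosen labels needed to come within $\varepsilon$ of the optimal AUC, in the worst case over instances and outlier ratios. We prove that
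$$\beta\le\alpha+\min\{\alpha^2,2\}\le(1+\sqrt2)\,\alpha .$$
For every $\alpha\ge1$, we construct a model that attains the first bound with only two query rounds. The choice $\alpha=\sqrt2$ also attains the second. For Lipschitz parametric models with a bounded, finite-dimensional parameter set, we show that $\beta=\alpha$.

## Introduction

**Active Outlier Detection.** Likelihood-based OD methods fit a deep generative model (DGM) to contaminated data and flag the samples that it explains poorly. When inliers and outliers overlap, unlabeled data may not reveal which is which. IMBoost (Kang, Park, and Kim 2026) therefore asks an oracle for a few labels after an unsupervised warm-up.

On 57 benchmarks, its mixture-model query rule reaches an average AUC of 0.847, while random labeling (RD) reaches 0.839. Its theory treats the labeled inliers and outliers as independent samples, so it does not bound what selecting them can achieve. The authors leave two directions open: finding optimal querying strategies, and combining random exploration with targeted exploitation.

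In noiseless classification, a good strategy can save exponentially many labels. We ask how large the saving can be in OD.

**Overview of Our Results.** We study a well-specified inlier model with arbitrary outliers, a known outlier ratio, and unlimited unlabeled data. We compare the minimax label exponent $\alpha$ of active learners with the exponent $\beta$ of learners that use RD.

1. For every model, $\beta\le\alpha+\min\{\alpha^2,2\}$. Hence no query strategy has an exponent below $(\sqrt2-1)\beta$.
2. This curve is attained for every $\alpha\ge1$, by one random round followed by one targeted round.
3. For Lipschitz parametric models with a bounded, finite-dimensional parameter set, querying does not improve the exponent.

The main difficulty in the first result is that an OD method returns only a ranking, which need not identify the inlier density. We show that repeatedly adding outliers forces it to reveal that density, at a polylogarithmic cost. The main difficulty in the second is that outliers can be placed exactly where the informative samples lie. We design a model in which doing so gives away the answer.

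We first review related work, then describe the setting and the construction. We next state the results and discuss their implications. All proofs are in the supplementary material.

## Related Works

ODIM (Kim et al. 2024) and ALTBI (Cho et al. 2025) exploit the tendency of DGMs to fit inliers first. Kim and Kim (2026) analyze this effect, and IMBoost adds label queries to it.

Our oracle is the verification query of Black and Ye (2025). They show that such queries help in distribution testing but not in estimating the bias of a coin, and they ask about other statistical tasks. Semi-verified learning supplies trusted samples without choice (Charikar, Steinhardt, and Valiant 2017). In that context, Chen et al. (2025) bound the number of separated Gaussians consistent with one contaminated law. We use the same packing number for general models.

Hanneke and Yang (2015) compare active and passive minimax complexities for VC classes under several noise conditions. Cheshire, Laurent, and Clémençon (2023) study active bipartite ranking. To our knowledge, no earlier work determines the largest gap over all inlier models.

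Several ideas below have earlier sources. Two-point lower bounds for noisy active learning appear in Kääriäinen (2006), and entropy bounds for binary queries in Kulkarni, Mitter, and Tsitsiklis (1993). Narasimhan and Agarwal (2013) convert rankings into class probabilities with a polynomial loss in accuracy, which would change our exponents. Our martingale estimate is a uniform convexity argument in the style of Pisier (1975). The construction adapts the cheat sheets of Aaronson, Ben-David, and Kothari (2016) and the Johnson bound for list recovery (Guruswami 2004).

## Proposed Construction

### Preliminaries

**Mathematical Notations.** A *model* $\mathcal F$ is a nonempty family of Lebesgue probability densities on $\mathbb R^d$. We identify each density with its measure. The data law is
$$P=(1-p)f+pP_o,\qquad f\in\mathcal F,\quad p\in(0,1/2).$$
The densities *consistent* with $P$ form the set
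$$\mathcal F_p(P)=\{f\in\mathcal F:(1-p)f\le P\}.$$
Each has an inlier posterior $\eta_f=(1-p)\,df/dP$, of which we fix a version with values in $[0,1]$.

We write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, so that $H^2(f,g)\le\|f-g\|_1$. Throughout, $\ell=\log(1/\varepsilon)$ and $\varepsilon$ is sufficiently small. Positive constants $c,C$ may change between occurrences. They depend only on the outlier ratios involved and, in the construction, on its two parameters.

**Label Complexity.** A learner sees an infinite i.i.d. pool $X_1,X_2,\dots$ from $P$. Given the pool, the hidden labels are independent, and $X_j$ is an inlier with probability $\eta_f(X_j)$. An *active* learner reveals labels one at a time, with arbitrary adaptivity and randomization. An *RD* learner reveals the labels of an initial segment of the pool. For each fixed $P$, all procedures are measurable.

The output is a score $s$, with large values indicating outliers. Its AUC is the probability that an independent outlier scores higher than an independent inlier, with ties counted as one half. Its regret is
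$$\operatorname{Reg}_f(s)=\sup_{s'}\operatorname{AUC}_f(s')-\operatorname{AUC}_f(s).$$
We use three quantities.

- $q_p(\varepsilon)$ is the least budget with which an active learner has regret at most $\varepsilon$, with probability at least $0.9$, for every $f$ and $P_o$.
- $m_p(\varepsilon)$ is the corresponding budget for RD learners.
- $N_p(\varepsilon)$ is the supremum, over $P$, of the size of a subset of $\mathcal F_p(P)$ whose pairwise $L^1$ distances exceed $\varepsilon$.

For a nonnegative function $A_p(\varepsilon)$, let
$$\operatorname{ex}(A)=\sup_{0<p<1/2}\ \limsup_{\varepsilon\to0}\frac{\log(1+A_p(\varepsilon))}{\log(1/\varepsilon)}.$$
The *active*, *random*, and *capacity exponents* of $\mathcal F$ are $\alpha=\operatorname{ex}(q)$, $\beta=\operatorname{ex}(m)$, and $\gamma=\operatorname{ex}(\log N)$. Clearly $\alpha\le\beta$.

### Description of the Extremal Model

Each density stores a secret twice. One copy is a faint tilt, which determines the optimal ranking. The other lies in a region of small mass, the *vault*, at addresses that depend on both the secret and a key.

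Fix $\alpha_0\ge1$ and $0<\gamma_0\le\alpha_0$, and put
$$\beta_0=\min\{\alpha_0(1+\gamma_0),\,2+\gamma_0\}.$$
For each sufficiently large integer $k$, define
$$\delta=2^{-k},\quad w=\delta^{\alpha_0},\quad D=\lceil\delta^{-\gamma_0}\rceil,\quad K=\lceil w^{-\gamma_0}\rceil,\quad n=D+K,$$
$$Q=\lceil1/(kw)\rceil,\qquad m=\lfloor\delta^{-\beta_0}/k^3\rfloor,\qquad W=10nQ+km^2 .$$
For $u\in\{\pm1\}^n$, the first $D$ bits are the *secret* $\theta$ and the other $K$ bits are the *key*. Set $u_0=1$. Let $\pi_0,\dots,\pi_n$ be probabilities proportional to $1/(j+1)$. Since $\log(n+1)\le Ck$, we have $\pi_j\ge c/(k(j+1))$.

Partition $[k,k+1)$ into intervals of two kinds:

- *signal cells* $(j,\sigma)$, for $1\le j\le D$ and $\sigma=\pm1$;
- *vault cells* $(i,b,j,\sigma)$, for $i\in[W]$, $b\in[Q]$, $0\le j\le n$, and $\sigma=\pm1$.

We call $i$ a *row*. The *drawer* $(i,b)$ is the union of the vault cells with these first two indices.

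A code, fixed in Appendix A, assigns to each $u$ and each row $i$ an address $a_i(u)\in[Q]$ and a mask $\xi_i(u)\in\{\pm1\}$. The density $f_u$ is constant on each cell. It gives mass
$$\frac{(1-w)(1+\delta\sigma u_j)}{2D}\ \text{ to }(j,\sigma),\qquad \frac{w\pi_j}{W}\ \text{ to }\big(i,a_i(u),j,\xi_i(u)u_j\big),$$
and it vanishes elsewhere. Within one scale $k$,
$$\|f_u-f_{u'}\|_1\le4\delta,\qquad\text{and}\qquad\|f_u-f_{u'}\|_1\le2w\ \text{ if the secrets agree.}\tag{1}$$
The model $\mathcal F^*$ consists of all these densities, over all sufficiently large $k$.

### Querying Strategy

Given $P$, call a drawer *heavy* if its $P$-mass exceeds $10^4/(WQ)$. Call $u$ a *suspect* if the drawer $(i,a_i(u))$ is heavy for at least $W/50$ rows. Finding the suspects requires no labels.

> **Algorithm 1: Explore, then exploit**
>
> **Input:** $P$, $p$, $\varepsilon$.
>
> 1. Find the unique $k$ with $P([k,k+1))>1/2$. If $\varepsilon\ge4\delta/p$, return $-\eta_g$ for any $g\in\mathcal F^*_p(P)$.
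> 2. Set $r=D$ if $\varepsilon\ge2w/p$, and $r=n$ otherwise.
> 3. **Exploration.** Label the first $\lceil400/w\rceil$ pool points. Let $(i_1,b_1)$ and $(i_2,b_2)$ be the drawers of the first two inliers found in the vault.
> 4. If a suspect has address $b_1$ in row $i_1$ and address $b_2$ in row $i_2$, take its first $r$ bits and skip step 5.
> 5. **Exploitation.** Label the next $\lceil Ck^3r\rceil$ unused pool points in drawer $(i_1,b_1)$. For each $0\le j\le r$, read the sign $\sigma_j$ of an inlier whose cell has index $j$. Estimate $u_j$ by $\sigma_0\sigma_j$.
>
> **Output:** $-\eta_g$ for any $g\in\mathcal F^*_p(P)$ with these first $r$ bits. If a step cannot be completed, output a constant score.

## Theoretical Analysis

The following assumptions summarize the setting.

**Assumption 1 (Specified Inliers).** The inlier density belongs to the known model $\mathcal F$.

**Assumption 2 (Arbitrary Outliers).** The law $P_o$ is any Borel probability measure, and $p\in(0,1/2)$ is known.

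**Assumption 3 (Free Unlabeled Data).** Both kinds of learner know $P$ and have unlimited computation.

Assumption 2 permits overlap, whereas the analysis of IMBoost assumes disjoint supports. Disjointness is impossible when the inliers follow a DGM with a Gaussian decoder, since that law has full support. We make no claim about the problem restricted to disjoint supports.

**Proposition 1 (Limit of Querying).** *Under Assumptions 1 to 3, every model with $\alpha<\infty$ satisfies*
$$\gamma\le\alpha\qquad\text{and}\qquad\beta\le\min\{\alpha(1+\gamma),\ 2+\gamma\}.$$
*Consequently,*
$$\beta\le\alpha+\min\{\alpha^2,2\}\le(1+\sqrt2)\alpha .$$
*Moreover, if $\alpha<1$, then $\alpha=\beta=0$.*

**Proposition 2 (Sharpness).** *Let $\alpha_0\ge1$ and $0<\gamma_0\le\alpha_0$. Under Assumptions 1 to 3, for every $p\in(0,1/2)$ and all sufficiently small $\varepsilon$, the model $\mathcal F^*$ satisfies*
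$$q_p(\varepsilon)\le C\varepsilon^{-\alpha_0}\ell^3,\qquad\log N_p(\varepsilon)\le C\varepsilon^{-\gamma_0},\qquad m_p(\varepsilon)\ge c\,\varepsilon^{-\beta_0}\ell^{-3}.$$
*Algorithm 1 achieves the first bound in at most two query rounds. If $\gamma_0=\alpha_0$, the exponents are exactly $\alpha=\alpha_0$ and $\beta=\alpha_0+\min\{\alpha_0^2,2\}$.*

In particular, $\alpha_0=\gamma_0=\sqrt2$ gives $\beta=2+\sqrt2$ and $\beta/\alpha=1+\sqrt2$.

**Corollary 1 (Fixed Architectures).** *Suppose Assumptions 1 to 3 hold and $N_p(t)\le(A/t)^{d_0}$ for all $p$ and all $t\in(0,1)$, where $A\ge2$ and $d_0\ge1$. Then $\beta=\alpha$. More precisely, with $q=q_p(\varepsilon)$,*
$$m_p(C\varepsilon\ell)\le C\,d_0\,(1+q)\log\big(A(2+q)\big).$$

The hypothesis holds whenever $\mathcal F$ is the image of a bounded subset of $\mathbb R^{d_0}$ under a map that is Lipschitz into $L^1$. An example is a variational autoencoder with a Gaussian prior, a fixed architecture, bounded weights, Lipschitz activations, and a Gaussian decoder of fixed variance. Indeed, $\|\mathcal N(\mu,\sigma^2I)-\mathcal N(\mu',\sigma^2I)\|_1\le\|\mu-\mu'\|/\sigma$, and this bound can be averaged over the latent variable.

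**Theoretical Implications.** The first question is *where $1+\sqrt2$ comes from*. Ignore logarithms, and suppose that $\varepsilon^{-\alpha}$ active labels suffice. This forces two properties of the model. Consistent sets have entropy at most $t^{-\alpha}$ at resolution $t$. Also, densities at $L^1$ distance $\varepsilon$ have squared Hellinger distance at least $\varepsilon^\alpha$.

An RD learner now has two options. It can select from a net of resolution $\varepsilon$, paying $\varepsilon^{-2}$ labels per bit. Alternatively, it can use a net of resolution $\varepsilon^\alpha$, paying $\varepsilon^{-\alpha}$ per bit. The total costs are $\varepsilon^{-\alpha-2}$ and $\varepsilon^{-\alpha^2-\alpha}$, which coincide at $\alpha=\sqrt2$. Proposition 2 shows that no other method does better in general.

The second question is *what a better query rule could offer a method like IMBoost*. In our setting, the saving over the best RD learner for a fixed architecture is at most the number of parameters, up to logarithms and constants depending on $p$. That factor may matter in practice, but the rate cannot improve. A better rate requires $\gamma>0$. Even then, the largest possible gap is attained by one exploration round and one exploitation round.

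## Concluding Remarks

For specified inlier models, arbitrary outliers, and unlimited unlabeled data, we found the largest random label exponent compatible with each active label exponent. Their ratio is at most $1+\sqrt2$, and this value is attained.

The results are worst-case and information-theoretic. The RD learner in our proof searches over a net, and the extremal model is artificial. It remains open whether a similar law holds for efficient learners, misspecified models, or small unlabeled pools.

---

# Supplementary Material

## A. Detailed Description of the Code

Fix a scale $k$. Let $\mu$ be the law on vault cells under which $i,b,\sigma$ are uniform and $j\sim\pi$, all independently.

For a sequence $z=(z_1,\dots,z_m)$ of vault cells, let $y(u,z)\in\{0,1\}^m$ indicate which of them have positive $f_u$-mass. Let $\Lambda_{\theta,z}$ be the law of $y(u,z)$ when the secret is $\theta$ and the key is uniform. Put $\Lambda=\operatorname{Ber}(1/(2Q))^{\otimes m}$.

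**Lemma 1.** *For all sufficiently large $k$, there is a code with the following properties.*

1. *Distinct strings have equal addresses in at most $2W/Q$ rows.*
2. *For independent uniform $\theta$ and $z\sim\mu^{\otimes m}$, we have $\mathbb E\operatorname{TV}(\Lambda_{\theta,z},\Lambda)\le4/\sqrt k$.*

*Proof)* Choose all addresses and masks independently and uniformly. By the Chernoff bound, property 1 fails with probability at most $4^ne^{-W/(3Q)}<1/2$.

The cells of $z$ lie in distinct rows except with probability $m^2/W\le1/k$. Fix such a $z$ and a secret $\theta$. Over the choice of code, the $2^K$ vectors $y(u,z)$ with this secret are i.i.d. with law $\Lambda$. Their empirical law is $\Lambda_{\theta,z}$.

Let $\mathcal S$ be the set of vectors with at most $K/k^{3/2}$ ones. Then
$$|\mathcal S|\le(m+1)^{K/k^{3/2}}\le e^{CK/\sqrt k}.$$
Since $m\le K/(wk^3)\le KQ/k^2$, Markov's inequality gives $\Lambda(\mathcal S^c)\le1/(2\sqrt k)$. The empirical frequency of a vector $y$ has variance at most $\Lambda(y)2^{-K}$. By Cauchy–Schwarz,
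$$\mathbb E_{\rm code}\operatorname{TV}(\Lambda_{\theta,z},\Lambda)\le\Lambda(\mathcal S^c)+\tfrac12\sqrt{|\mathcal S|2^{-K}}\le1/\sqrt k$$
for large $k$, because $K$ grows exponentially in $k$.

The expectation over the code, $\theta$, and $z$ is thus at most $2/\sqrt k$. By Markov's inequality, property 2 holds with probability at least $1/2$. Hence some code has both properties. $\square$

We fix such a code at every scale. It does not depend on $p$.

**Lemma 2.** *For every $P$, there are at most $Q/2$ suspects.*

*Proof)* There are at most $WQ/10^4$ heavy drawers. Let $S$ be the number of suspects, and let $n_{ib}$ count those with address $b$ in row $i$. The sum of $n_{ib}$ over heavy drawers is at least $SW/50$. By property 1, $\sum_{i,b}n_{ib}^2\le SW+2S^2W/Q$. Cauchy–Schwarz gives
$$\frac{S^2W^2}{2500}\le\frac{WQ}{10^4}\Big(SW+\frac{2S^2W}{Q}\Big),$$
which simplifies to $2S^2\le QS$. $\square$

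## B. Proof of Theoretical Results

We begin with two standard tools. The identity in the first is due to Clémençon, Lugosi, and Vayatis (2008).

**Lemma 3.** *Let $f\in\mathcal F_p(P)$, $\eta=\eta_f$, and let $X,X'$ be independent with law $P$. Then*
$$\operatorname{Reg}_f(s)=\frac{\mathbb E\big[\,|\eta(X)-\eta(X')|-(\eta(X)-\eta(X'))\operatorname{sgn}(s(X')-s(X))\big]}{4p(1-p)}.\tag{2}$$
*For every $g\in\mathcal F_p(P)$,*
$$\operatorname{Reg}_f(-\eta_g)\le\|f-g\|_1/p.\tag{3}$$
*Suppose $P(R)>0$, and set*
$$\nu=P(\cdot\mid R),\qquad v_s(x)=\int\operatorname{sgn}(s(x')-s(x))\,d\nu(x'),\qquad\Gamma=\iint|\eta(x)-\eta(x')|\,d\nu\,d\nu .$$
*Then $|v_s|\le1$, $\mathbb E_\nu v_s=0$, $|\mathbb E_\nu[\eta v_s]|\le\Gamma/2$, and*
$$\operatorname{Reg}_f(s)\ge P(R)^2\big(\Gamma-2\mathbb E_\nu[\eta v_s]\big).\tag{4}$$

*Proof)* The variable $J=\operatorname{sgn}(s(X')-s(X))$ is antisymmetric in $X,X'$. Hence
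$$2\operatorname{AUC}_f(s)-1=\frac{\mathbb E[\eta(X)(1-\eta(X'))J]}{p(1-p)}=\frac{\mathbb E[(\eta(X)-\eta(X'))J]}{2p(1-p)}.$$
The score $-\eta$ maximizes this expression, which proves (2).

For (3), use $|x|-x\operatorname{sgn}y\le2|x-y|$ and $\|\eta_f-\eta_g\|_{L^1(P)}=(1-p)\|f-g\|_1$.

Under $\nu\otimes\nu$, antisymmetry gives $\mathbb EJ=0$ and $\mathbb E[(\eta(X)-\eta(X'))J]=2\mathbb E_\nu[\eta v_s]$. This yields the properties of $v_s$. Finally, the integrand in (2) is nonnegative and $4p(1-p)\le1$. Restricting it to $R\times R$ gives (4). $\square$

**Lemma 4 (Yatracos 1985; Devroye and Lugosi 2001, Chapter 6; Birgé 2006).** *Let $\mathcal N$ be a finite set of densities. From $n$ i.i.d. observations with any density $f$, one can construct estimators $\hat f_1,\hat f_2\in\mathcal N$ such that, for a universal constant $C$,*
$$\mathbb E\|\hat f_1-f\|_1\le C\Big(\min_{g\in\mathcal N}\|g-f\|_1+\sqrt{\tfrac{\log(2|\mathcal N|)}{n}}\Big),$$
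$$\mathbb EH^2(\hat f_2,f)\le C\Big(\min_{g\in\mathcal N}H^2(g,f)+\tfrac{\log(2|\mathcal N|)}{n}\Big).$$

### B-I. Active Learnability Forces Hellinger Separation

**Lemma 5.** *If $f,g\in\mathcal F$ and $\|f-g\|_1\ge C\varepsilon\ell$, then $H^2(f,g)\ge c/(1+q_p(\varepsilon))$.*

*Proof)* Put $\Delta=\|f-g\|_1$, $\nu=(f+g)/2$, and $\zeta=(f-g)/(f+g)$, with $\zeta=0$ where $f+g=0$. Then
$$\mathbb E_\nu\zeta_+=\mathbb E_\nu\zeta_-=\Delta/4,\qquad 0<V:=\mathbb E_\nu\zeta^2\le H^2(f,g).$$
We may assume that $V\le p^2/64$ and $q=q_p(\varepsilon)<\infty$, since otherwise the claim is immediate. Exchanging $f$ and $g$ if necessary, we also assume $\nu(\zeta>0)\le1/2$.

**(i) A common data law.** Points with $\zeta\le\varepsilon$ contribute at most $\varepsilon\le\Delta/8$ to $\mathbb E_\nu\zeta_+$. At most $2\ell$ dyadic bands cover the remaining points. Thus some band $A=\{\kappa<\zeta\le2\kappa\}$, of mass $a=\nu(A)\le1/2$, satisfies
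$$\kappa a\ge\Delta/(32\ell).$$
By Markov's inequality, $\nu(-2\sqrt V\le\zeta\le0)\ge1/4$. Since $\nu$ is atomless, this set has a subset $B$ with $\nu(B)=a/2$.

Define $\omega=1/a$ on $A\cup B$ and $\omega=1+\zeta^2/V$ elsewhere. Using $\kappa^2a\le V$, we obtain
$$\omega\ge1,\qquad\omega\ge\zeta^2/(4V),\qquad\mathbb E_\nu\omega\le4.$$
Set
$$b=\frac{p}{(1-p)\mathbb E_\nu\omega}\ge\frac p4,\qquad h=1+b\omega,\qquad P=(1-p)h\,\nu .$$
Then $P$ is a probability measure. The geometric mean of the two lower bounds on $\omega$ gives $b\omega\ge p|\zeta|/(8\sqrt V)\ge|\zeta|$. Therefore $f,g\in\mathcal F_p(P)$, with
$$\eta_f=(1+\zeta)/h,\qquad\eta_g=(1-\zeta)/h.$$

**(ii) No score suits both densities.** On $A\cup B$, the function $h$ equals $h_0=1+b/a$. For $(x,x')\in A\times B$, we have $\eta_f(x)-\eta_f(x')\ge\kappa/h_0$, and the corresponding difference for $g$ is its negative. Adding (2) for $f$ and $g$ gives, for every score $s$,
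$$\operatorname{Reg}_f(s)+\operatorname{Reg}_g(s)\ge\frac{2\kappa}{h_0}P(A)P(B)=(1-p)^2h_0a^2\kappa\ge\frac{p\Delta}{512\,\ell}.$$
For large $C$, this exceeds $2\varepsilon$. For a successful learner, the event $\{\operatorname{Reg}_f(s)\le\varepsilon\}$ therefore has probability at least $0.9$ under $f$ and at most $0.1$ under $g$.

**(iii) Every query carries little information.** Compare both experiments with a third, which has the same pool law and inlier posterior $1/h$. Bounding KL divergence by $\chi^2$ divergence gives, at every point,
$$\operatorname{KL}\Big(\operatorname{Ber}\big(\tfrac{1\pm\zeta}{h}\big)\,\Big\|\,\operatorname{Ber}\big(\tfrac1h\big)\Big)\le\frac{\zeta^2}{h-1}\le\frac{16V}{p}.$$
The chain rule, Pinsker's inequality, and the triangle inequality now give $0.8\le2\sqrt{8qV/p}$. Thus $qV\ge p/50$, and the claim follows. $\square$

### B-II. Active Learnability Forces Small Capacity

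Fix $p<p'<1/2$ and a data law $P$. In this subsection, $q=q_{p'}(\varepsilon)<\infty$ and $\|\cdot\|$ denotes the $L^1(P)$ norm.

The next lemma shows that one run of an active learner moves the current estimate by a substantial fraction of its error.

**Lemma 6.** *Let $G$ be a random element of a finite subset of $\mathcal F_p(P)$, and let $t=\mathbb E\eta_G$. There is a randomized function $Z$ of $G$, taking at most $2^q(1+1/\varepsilon)$ values, such that $t'=\mathbb E[\eta_G\mid Z]$ satisfies*
$$\mathbb E\|\eta_G-t\|\le C_1\ell\,\big(\mathbb E\|t'-t\|+\varepsilon\big).$$
*Here $C_1\ge1$ depends only on $p$ and $p'$.*

*Proof)* Define $\rho\in(0,1)$ by $1+\rho=(1-p)/(1-p')$. The region $\{t\le\varepsilon\}$ contributes at most $2\varepsilon$ to the left side. The rest is covered by at most $C\ell$ bands
$$\{(1+\rho)^{-j-1}<t\le(1+\rho)^{-j}\}.$$
Let $R$ be the band with the largest contribution. If $P(R)=0$, a constant $Z$ suffices. Otherwise it is enough to prove
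$$\mathbb E\int_R|\eta_G-t|\,dP\le3.5\,\mathbb E\|t'-t\|+(1+5/\rho)\varepsilon.\tag{5}$$

**(i) Flattening the posterior with additional outliers.** Put
$$T=\int_Rt\,dP,\qquad\lambda=\frac{P(R)+\rho}{T}.$$
Let $h=\lambda t$ on $R$ and $h=1$ elsewhere. For $x\in R$,
$$T\le(1+\rho)t(x)P(R)\le t(x)(P(R)+\rho),$$
so $h\ge1$. Also $\int h\,dP=1+\rho$. Hence $P'=hP/(1+\rho)$ is a probability measure. Every possible value $g$ of $G$ belongs to $\mathcal F_{p'}(P')$, with inlier posterior $\eta_g/h$.

Let $\nu=P'(\cdot\mid R)=t1_RP/T$. On $R$, write $\varphi_g=\eta_g/t$, so that the new posterior is $\varphi_g/\lambda$. Put
$$\Gamma_g=\iint|\varphi_g(x)-\varphi_g(x')|\,d\nu\,d\nu .$$

**(ii) Running the learner.** Run a successful $q$-label learner on $(P',p')$ with true density $G$, and let $s$ be its score. With $v_s$ as in Lemma 3, define
$$U=\int_Rv_s(\eta_G-t)\,dP=T\,\mathbb E_\nu[\varphi_Gv_s].$$
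Lemma 3 gives $|U|\le T\Gamma_G/2$. Since $P'(R)=\lambda T/(1+\rho)$ and $\lambda T\ge\rho$, inequality (4) shows that the regret is at least $(\rho/4)(T\Gamma_G-2U)$.

Given $G$, we therefore have $U\ge T\Gamma_G/2-2\varepsilon/\rho$ with probability at least $0.9$. It follows that
$$\mathbb EU\ge0.4\,T\,\mathbb E\Gamma_G-2\varepsilon/\rho.\tag{6}$$
The pool and the learner's coins are independent of $G$. Fix a realization of them for which (6) still holds. The score is now a function of the $q$ answers.

**(iii) The message.** Let $Z$ consist of these answers and the integer $\lfloor\varepsilon^{-1}\int_R\eta_G\,dP\rfloor$. As $v_s$ is determined by $Z$,
$$\mathbb EU=\mathbb E\int_Rv_s(t'-t)\,dP\le\mathbb E\|t'-t\|.$$
The integer in $Z$ ensures that $|\int_R(\eta_G-t')\,dP|\le\varepsilon$. Jensen's inequality gives $\mathbb E_\nu|\varphi_G-\mathbb E_\nu\varphi_G|\le\Gamma_G$. Consequently,
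$$\int_R|\eta_G-t|\,dP\le T\Gamma_G+\Big|\int_R(\eta_G-t)\,dP\Big|\le T\Gamma_G+\varepsilon+\|t'-t\|.$$
Taking expectations and using (6) proves (5). $\square$

**Lemma 7.** *For $p<p'<1/2$, we have $\log N_p(C\varepsilon\ell)\le C\ell^4\,(q_{p'}(\varepsilon)+\ell)$.*

*Proof)* Let $\mathcal G\subset\mathcal F_p(P)$ be finite, with pairwise $L^1$ distances above $32C_1\ell\varepsilon$. Draw $G$ uniformly from $\mathcal G$. Generate $Z_{k+1}$ by applying Lemma 6 to the conditional law of $G$ given $Z_1,\dots,Z_k$, with fresh randomness. Define
$$t_k=\mathbb E[\eta_G\mid Z_1,\dots,Z_k],\qquad e_k=\mathbb E\|\eta_G-t_k\|,\qquad d_k=\mathbb E\|t_{k+1}-t_k\|.$$
Then
$$e_k\le C_1\ell(d_k+\varepsilon).\tag{7}$$

**(i) The martingale cannot move much.** We claim that, for every $j$,
$$\sum_{k\ge j}d_k^2\le4\ell\,e_j(2e_j+\varepsilon).\tag{8}$$
Draw $X\sim P$ independently, and put $M_k=t_k(X)-t_j(X)$ for $k\ge j$. This is a martingale with $M_j=0$ and $|M_k|\le1$. Jensen's inequality gives $\mathbb E|M_k|\le e_j$.

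Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(x)=1/(|x|+\varepsilon)$. Then $0\le\psi(x)\le2\ell|x|$ on $[-1,1]$. The linear term in Taylor's formula has mean zero, so
$$\mathbb E\psi(M_{k+1})-\mathbb E\psi(M_k)\ge\mathbb E\frac{(M_{k+1}-M_k)^2}{2(|M_k|+|M_{k+1}|+\varepsilon)}\ge\frac{d_k^2}{2(2e_j+\varepsilon)}.$$
The last step is Cauchy–Schwarz. Summing over $k$ and using $\mathbb E\psi(M_k)\le2\ell e_j$ proves (8).

**(ii) The error halves quickly.** Suppose $e_j>4C_1\ell\varepsilon$. By (7), every $k\ge j$ with $e_k>e_j/2$ has $d_k\ge e_j/(4C_1\ell)$. By (8), there are at most $192C_1^2\ell^3$ such indices. The error therefore halves within $C\ell^3$ steps. Since $e_0\le1$, some $k\le C\ell^4$ has $e_k\le4C_1\ell\varepsilon$.

**(iii) Counting messages.** For this $k$, Markov's inequality gives $\|\eta_G-t_k\|\le8C_1\ell\varepsilon$ with probability at least $1/2$. The posteriors of distinct members of $\mathcal G$ are more than $16C_1\ell\varepsilon$ apart. Hence, for each value of $(Z_1,\dots,Z_k)$, at most one member is this close to $t_k$. Each member has probability $1/|\mathcal G|$, so
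$$\frac12\le\frac{\big(2^q(1+1/\varepsilon)\big)^k}{|\mathcal G|}.$$
Taking logarithms completes the proof. $\square$

### B-III. Proof of Proposition 1 and Corollary 1

*Proof)* Suppose $\alpha<\infty$. For each $p$, apply Lemma 7 with some $p'\in(p,1/2)$. This shows that $N_p$ is finite and that $\gamma\le\alpha$.

**(i) Two RD learners.** Given $P$, let $\mathcal N$ be a maximal subset of $\mathcal F_p(P)$ with pairwise distances above $t$. It has at most $N_p(t)$ members, and one of them is within $t$ of the true density.

The first $n$ inliers in the pool are i.i.d. with density $f$. By Markov's inequality, they occur among the first $200n$ points with probability at least $0.99$. We apply Lemma 4 to them and output $-\eta_{\hat f}$.

First take $t=c\varepsilon$ and $n=\lceil C\varepsilon^{-2}\log(2N_p(t))\rceil$. Then $\|\hat f_1-f\|_1\le p\varepsilon$ with probability at least $0.95$. By (3),
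$$m_p(\varepsilon)\le C\varepsilon^{-2}\log\big(2N_p(c\varepsilon)\big).\tag{9}$$

Next take $t=c/(1+q_p(\varepsilon))$ and $n=\lceil t^{-1}\log(2N_p(t))\rceil$. Since $H^2$ is bounded by the $L^1$ distance, $\mathbb EH^2(\hat f_2,f)\le Ct$. If $c$ is small enough, $H^2(\hat f_2,f)$ falls below the threshold of Lemma 5 with probability at least $0.95$. On this event, $\|\hat f_2-f\|_1\le C\varepsilon\ell$. By (3),
$$m_p(C\varepsilon\ell)\le C\,(1+q_p(\varepsilon))\log\Big(2N_p\Big(\frac{c}{1+q_p(\varepsilon)}\Big)\Big).\tag{10}$$

**(ii) Exponents.** Inequality (9) gives $\beta\le2+\gamma$, and (10) gives $\beta\le\alpha(1+\gamma)$. Since $\gamma\le\alpha$, we obtain $\beta\le\alpha+\min\{\alpha^2,2\}$. The minimum is at most the geometric mean $\sqrt2\,\alpha$.

**(iii) The case $\alpha<1$.** Choose $a\in(\alpha,1)$. Suppose $\mathcal F$ contains pairs at arbitrarily small positive distance $\Delta$. Choose $\varepsilon$ so that $\Delta=C\varepsilon\ell$, with the constant of Lemma 5. For small $\Delta$, that lemma gives
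$$C\varepsilon\ell=\Delta\ge H^2(f,g)\ge c\,\varepsilon^a,$$
which is impossible.

Distinct members of $\mathcal F$ are therefore uniformly separated. As $N_p$ is finite, the sets $\mathcal F_p(P)$ have bounded size. Lemma 4 then identifies $f$ exactly, with probability at least $0.9$, from a number of labels independent of $\varepsilon$. Thus $\beta=0$, and so $\alpha=0$.

**(iv) The corollary.** The proof of (9) requires only that $N_p$ be finite. Under the hypothesis of Corollary 1, we have $\gamma=0$, so (9) gives $\alpha\le\beta\le2$. Part (ii) then gives $\beta=\alpha$. Substituting the packing bound into (10) gives the stated inequality. $\square$

### B-IV. Proof of Proposition 2

*Proof)* We use the notation of the construction.

**(i) Capacity.** Since $p<1/2$, all densities consistent with a given $P$ belong to one scale. Consider a subset with pairwise distances above $\varepsilon$. By (1), it has at most one member if $\varepsilon\ge4\delta$, and at most $2^D$ members if $2w\le\varepsilon<4\delta$. If $\varepsilon<2w$, it has at most $2^n\le2^{2K}$ members. In each case, the logarithm of its size is at most $C\varepsilon^{-\gamma_0}$.

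**(ii) Upper bound for active learning.** If Algorithm 1 stops in step 1, its regret is at most $\varepsilon$ by (1) and (3). Otherwise, the same inequalities show that it suffices to recover the first $r$ bits of the true string $u$. In this case,
$$k\le C\ell,\qquad1/w\le C\varepsilon^{-\alpha_0},\qquad r\le C\varepsilon^{-\gamma_0}.$$
The budget is therefore at most $C\varepsilon^{-\alpha_0}\ell^3$.

Each pool point is a vault inlier with probability $(1-p)w\ge w/2$. By Markov's inequality for the waiting time, step 3 finds two of them with probability at least $0.99$.

The rows of the first two vault inliers in the infinite pool are independent and uniform. By Lemma 1, a fixed $u'\ne u$ matches both addresses with probability at most $4/Q^2$. By Lemma 2, the probability that any incorrect suspect matches is at most $2/Q$. Outside these failure events, step 4 selects $u$ if $u$ is a suspect, and selects nothing otherwise.

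Suppose $u$ is not a suspect. The drawer of the first vault inlier is then heavy with probability at most $1/50$. If it is not heavy, a fresh point in it is an inlier with index $j$ with probability at least
$$\frac{(1-p)w\pi_j/W}{10^4/(WQ)}\ge\frac{c}{k^2(j+1)}.$$
Since $\log(r+1)\le Ck$, a union bound shows that step 5 finds an inlier for every $0\le j\le r$ with probability at least $0.99$. The observed signs are $\sigma_j=\xi_{i_1}(u)u_j$, so $\sigma_0\sigma_j=u_j$.

The total failure probability is at most $0.04+2/Q<0.1$.

**(iii) A hard data law for random labeling.** Fix $p$ and let $k$ be large. Define a law $P^*$ whose density is constant on each cell. It gives mass $(1-p)w\pi_j/W$ to every vault cell with index $j$. The vault then has total mass
$$\tau=2Q(1-p)w=O(1/k).$$
Each signal cell receives mass $(1-\tau)/(2D)$.

Under $f_u$, the inlier posterior on a vault cell is one if that cell has positive $f_u$-mass, and zero otherwise. On the signal cell $(j,\sigma)$, it equals
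$$\bar\eta\,(1+\delta\sigma\theta_j),\qquad\text{where }\ \bar\eta=\frac{(1-p)(1-w)}{1-\tau}\longrightarrow1-p.$$
For large $k$, these values are bounded away from zero and one. In particular, every $f_u$ at this scale is consistent with $P^*$.

Apply Lemma 3 with $R$ equal to the union of the signal cells. Let $v_j\in[-1,1]$ be half the difference between the averages of $v_s$ on $(j,+1)$ and on $(j,-1)$. Put
$$S=\frac1D\sum_{j=1}^D\theta_jv_j .$$
Here $\Gamma=\bar\eta\delta$ and $\mathbb E_\nu[\eta v_s]=\bar\eta\delta S$. Thus (4) reads
$$\operatorname{Reg}_{f_u}(s)\ge(1-\tau)^2\bar\eta\,\delta\,(1-2S).$$
For large $k$, we have $(1-\tau)^2\bar\eta\ge1/2$. Regret at most $\delta/8$ then implies $S\ge3/8$. As $S\ge-1$, a learner that succeeds at accuracy $\delta/8$ must satisfy, for uniform $u$,
$$\mathbb ES\ge0.9\cdot\tfrac38-0.1>0.2.\tag{11}$$

**(iv) Random labels do not reveal the secret.** Suppose an RD learner uses at most $m$ labels. Give it the labels of the first $m$ vault points and the first $m$ signal points, which include all labels it would have seen.

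The pool is independent of $u$, and the cells $z$ of these vault points have law $\mu^{\otimes m}$. Given the pool and $\theta$, the vault labels have law $\Lambda_{\theta,z}$ and are independent of the signal labels.

Replace the vault labels by an independent draw from $\Lambda$. By Lemma 1, this changes the joint law of the secret, pool, and labels by at most $4/\sqrt k$ in total variation. The variable $S$ depends only on the secret and the score, so its mean changes by at most $8/\sqrt k$.

In the modified experiment, fix all secret bits except $\theta_j$. A signal point lies in one of the cells $(j,\pm1)$ with probability $1/D$. Only then does its label depend on $\theta_j$, and its two possible laws have KL divergence at most $C\delta^2$. Flipping $\theta_j$ therefore changes the law of all observations by a KL divergence of at most
$$Cm\delta^2/D\le C/k^3.$$
Pinsker's inequality gives $\mathbb E[\theta_jv_j]\le Ck^{-3/2}$. In the original experiment, we conclude that
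$$\mathbb ES\le8/\sqrt k+Ck^{-3/2}.$$
For large $k$, this contradicts (11). Hence $m_p(\delta/8)>m$. For small $\varepsilon$, choose $k$ with $\delta/16<\varepsilon\le\delta/8$. Monotonicity gives $m_p(\varepsilon)\ge c\,\varepsilon^{-\beta_0}\ell^{-3}$.

**(v) Exact exponents.** Let $\gamma_0=\alpha_0$ and $\Phi(x)=x+\min\{x^2,2\}$. We have shown that $\alpha\le\alpha_0$ and $\beta\ge\Phi(\alpha_0)$. Proposition 1 gives $\beta\le\Phi(\alpha)$. Since $\Phi$ is strictly increasing on $[0,\infty)$, it follows that $\alpha=\alpha_0$ and $\beta=\Phi(\alpha_0)$. $\square$
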